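\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithmic}
\usepackage[boxed]{algorithm}
\usepackage{hyperref}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\X}{\bar X}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The Exact Compensation Lower Bound for Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the known-compensation multi-arm bandit (KCMAB) problem, in which a
controller pays myopic players to explore $N$ arms during $T$ steps. Wang and
Huang showed that on some Bernoulli instances with large gaps, small regret
requires compensation $\Omega(L\log T)$, where $L=\sum_i\Delta_i/KL_i$ is the
Lai--Robbins constant. We first determine the best possible lower bound on
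every Bernoulli instance. It is $(V+o(1))\log T$, where $V$ is the value of a
multiple optimal stopping problem. Although $L$ is unbounded as the gaps
shrink, the supremum of $V$ over all instances is $\Theta(N^3)$. We then show
that $\Omega(L\log T)$ does hold on every instance for algorithms that ignore
the labels of the arms. Finally, we quantify the trade-off with regret.
Asymptotically optimal regret costs exactly $(L+o(1))\log T$. If exploration
may exceed the optimum by a factor $\rho$, the least coefficient of $\log T$ is
$\Theta(1+L/\sqrt\rho)$, for fixed $N$ and best mean in $[1/4,3/4]$.
\end{abstract}

\section{Introduction}

In a stochastic multi-arm bandit (MAB), a controller repeatedly selects one of
$N$ arms and observes a random reward. Its regret is the expected loss relative
to the best arm. To keep the regret small on all instances, it has to try each
sub-optimal arm $i$ about $\log T/KL_i$ times, where $KL_i$ is the divergence
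between that arm and the best one \cite{LR}. Each trial loses the gap
$\Delta_i$, so the optimal regret is about $L\log T$ with
$L=\sum_i\Delta_i/KL_i$.

On an online platform, the arms are pulled by customers who see the average
ratings and prefer the highest one. The KCMAB model of Wang and Huang \cite{WH}
describes this situation. The controller can have any arm pulled, provided that
it pays the difference between the best empirical mean and the empirical mean
of that arm. If the empirical means were accurate, a trial of arm $i$ would
cost $\Delta_i$, and the compensation would also be $L\log T$.

A controller who knows $T$, however, can choose when to explore. As an example,
take two Bernoulli arms with means $\frac12+\Delta$ and $\frac12$. Pull the
first arm until its empirical mean is at most $\frac12$, and give up after
$\sqrt{\log T}$ pulls. The attempt fails with probability $2\Delta+o(1)$. If it
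succeeds, the first arm can be left \emph{parked} at its low rating while the
second is explored almost for free. The exploration then costs at most about
$2\Delta\cdot\Delta\cdot\log T/(2\Delta^2)=\log T$ in expectation, whereas
$L\approx1/(2\Delta)$.

So $L$ is not the right constant in general. In this paper we find the right
constant, and we identify requirements on the algorithm under which $L$ comes
back.

\subsection{Related works}

Incentivized exploration was first studied in Bayesian models, with payments
\cite{FKKK} or with recommendations \cite{MSS}. The work closest to ours is
\cite{WH}. Its Theorem 1 gives the lower bound $\Omega(L\log T)$ for algorithms
that may know $T$, and is proved for Bernoulli instances with $\mu_1\ge0.9$ and
all other means at most $0.2$. The proof bounds the empirical mean of the best
arm by a one-arm stopping problem, of the kind introduced by Chow and Robbins
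\cite{CR}. We take the connection with optimal stopping from there. For
algorithms that do not know $T$, an appendix of \cite{WH}, credited to a
reviewer, gives $\Omega(L\log T)$ on all instances. The upper bounds in
\cite{WH} have coefficients such as $\sum_i16/\Delta_i$.

Later works extend the model. Wang et al.\ \cite{WXL} treat linear bandits and
give an asymptotic compensation lower bound of Lai--Robbins type. Reward drift,
non-stationary rewards and Lipschitz bandits are considered in
\cite{LWS,CC,CRMC}. Banihashem et al.\ \cite{BHSS} use martingale arguments to
show that unpaid myopic players may abandon the best arm after its empirical
mean falls. Our controller brings about the same event on purpose. We know of
no earlier work that finds the optimal compensation for a known horizon, or its
dependence on the regret constant.

Our first policy is a variant of DMED \cite{HT} and KL-UCB \cite{GC}, and its
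regret analysis follows \cite[Chapter 10]{LS}. The other two are tuned to one
instance while remaining valid on all, in the spirit of Hodges' superefficient
estimator. Lemmas \ref{L:two} and \ref{L:park} use the stopping argument behind
weak-type martingale inequalities \cite{Bu}.

\subsection{Our contributions}

\begin{enumerate}
\item On every Bernoulli instance we prove a compensation lower bound
$(V-o(1))\log T$, and we show that it is attained (Theorems \ref{T:lb} and
\ref{T:plan}). This removes both the restriction on the instances and the
unspecified constant from Theorem 1 of \cite{WH}.

\item We show that $0<V<L$ always, and that $\sup V=\Theta(N^3)$ (Theorem
\ref{T:size}). Hence the bound of \cite{WH} cannot be extended to all instances
with a universal constant.

\item We show that it does extend to every vector of means after averaging over
the labelings of the arms (Theorem \ref{T:classes}(a)).

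\item We show that the least compensation compatible with asymptotically
optimal regret is $(L+o(1))\log T$, and that a factor $\rho$ of slack in
exploration saves a factor of order $\sqrt\rho$, down to a gap-free floor
(Theorems \ref{T:classes}, \ref{T:base}, \ref{T:park} and Corollary
\ref{C:trade}).
\end{enumerate}

\section{Model and notations}

There are $N\ge2$ Bernoulli arms. An \emph{instance} is a vector of means
$\mu\in(0,1)^N$ with a unique largest entry. When discussing a fixed instance,
we number the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_N$. With $\kl$ denoting
the Bernoulli Kullback--Leibler divergence, put
\[
\Delta_i=\mu_1-\mu_i,\qquad w_i=\frac1{\kl(\mu_i,\mu_1)},\qquad
L(\mu)=\sum_{i=2}^N\Delta_iw_i .
\]
Each arm $j$ has an infinite tape of independent rewards, and its $n$-th pull
reveals the $n$-th entry. The average of the first $n$ entries is $\X_j(n)$.
Let $N_j(t)$ count the pulls of arm $j$ before slot $t$, and write
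$N_j^T=N_j(T+1)$, $\hat\mu_j(t)=\X_j(N_j(t))$ and
$\hat\mu^*(t)=\max_j\hat\mu_j(t)$.

As in \cite{WH}, the first $N$ slots pull each arm once. In each later slot the
controller selects an arm $a(t)$ and pays the least amount that makes it a best
choice for the player. Thus
\[
Reg(T)=\sum_{i\ge2}\Delta_i\E[N_i^T],\qquad
Com(T)=\E\sum_{t=N+1}^T\big(\hat\mu^*(t)-\hat\mu_{a(t)}(t)\big).
\]
The part of $Com(T)$ paid for arm $i$ is $Com_i(T)$, and
$C(\mu)=\liminf_{T\to\infty}Com(T)/\log T$.

An algorithm may be randomized and may depend on $T$. We call it
\begin{itemize}
\item \emph{consistent} if $Reg(T)=o(T^\alpha)$ on every instance, for every
$\alpha>0$;
\item \emph{$\rho$-efficient}, for $\rho\ge1$, if
$\limsup\E[N_i^T]/\log T\le\rho w_i$ for every sub-optimal arm of every
instance;
\item \emph{symmetric} if relabeling the arms in the history relabels the law
of its next choice in the same way;
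\item \emph{anytime} if it does not depend on $T$.
\end{itemize}
By \cite{LR}, being $1$-efficient is the same as having
$Reg(T)\sim L(\mu)\log T$ on every instance. All limits are taken as
$T\to\infty$ with the instance fixed. The main text contains proof sketches,
and the complete proofs follow the references.

\section{Compensation lower bound}

We begin with the stopping problem, which involves no horizon. A \emph{plan} is
a possibly randomized procedure that reads the first entry of every tape, and
then repeatedly reads the next entry of a tape of its choice, based on what it
has seen. It marks stopping times $\sigma_N\le\sigma_{N-1}\le\dots\le\sigma_2$.
The number of entries it reads must be bounded by a constant, called its
length. If $\tau_{j,i}\ge1$ entries of tape $j$ have been read at $\sigma_i$,
the \emph{cost} of the plan is
\begin{equation}\label{E:cost}
\sum_{i=2}^Nw_i\,\E\Big[\Big(\max_{j<i}\X_j(\tau_{j,i})-\mu_i\Big)^+\Big].
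\end{equation}
Let $V(\mu)$ be the infimum of \eqref{E:cost} over all plans. In words, reading
is free, and at $\sigma_i$ the plan buys all the exploration of arm $i$ at the
current price.

\begin{theorem}\label{T:lb}
Every consistent algorithm satisfies $C(\mu)\ge V(\mu)$ on every instance $\mu$.
\end{theorem}

\textbf{Proof Sketch}: Arm $i$ needs about $w_i\log T$ pulls, but the algorithm
may interleave the arms in any way. We sort all these pulls by time, charge the
first $w_N\log T$ to arm $N$, the next $w_{N-1}\log T$ to arm $N-1$, and so on.
This preserves the expected total payment. Soon after the block charged to $i$
begins, some arm at least as good as $i$ has many observations, so $\hat\mu^*$
is at least about $\mu_i$. Marking the cheapest position of each block gives a
plan. $\Box$

\medskip
Theorem \ref{T:plan} will show that $V(\mu)$ cannot be replaced by a larger
number on any instance. The next result describes its size.

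\begin{theorem}\label{T:size}
On every instance,
\[
\sum_{i=2}^N\frac{\Delta_i}{2(1-\mu_i)}\,\Delta_iw_i\ \le\ V(\mu)\ \le\
\Big(1-\prod_{j=1}^N(1-\mu_j)\Big)L(\mu).
\]
Moreover, $2^{-15}\lfloor(N-1)/2\rfloor^3\le\sup_\mu V(\mu)\le1152N^3$.
\end{theorem}

On the instances used in \cite{WH}, the first inequality gives
$V\ge\frac7{16}L$, which recovers their theorem.

\textbf{Proof Sketch}: The first two bounds follow from a maximal inequality
and a simple plan. The $O(N^3)$ bound comes from the policy of Section
\ref{S:park}. For the matching example, take $K\approx N/2$ arms with mean
$\frac12$, and $K$ worse arms at widely separated distances from $\frac12$. Let
$H$ be the expected number of random walk excursions started so far on the
former arms. Parking them at cost $y$ for one scale increases $H$ by
$\Omega(H^2/y)$, and the next scale costs $\Omega(H)$. Starting from $H=K$,
this forces a total cost $\Omega(K^3)$. $\Box$

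\medskip
To reach $V(\mu)$, an algorithm has to guess which arms to park, and has to
accept extra exploration when it is wrong. The following theorem shows that
both are needed.

\begin{theorem}\label{T:classes}
There is an absolute constant $c>0$ such that the following hold for every
consistent algorithm and every instance.
\begin{enumerate}
\item[(a)] If the algorithm is symmetric, then
\[
C(\mu)\ge\max\Big\{cL(\mu),\ \frac12\sum_{i=2}^N
\frac{\Delta_i}{\kl(\mu_i,\mu_1)+\kl(\mu_1,\mu_i)}\Big\}.
\]
Without symmetry, the same bound holds when $Com(T)$ is averaged over the $N!$
relabelings of $\mu$.
\item[(b)] If it is $\rho$-efficient, then
$\displaystyle C(\mu)\ge c\sum_{i=2}^N
\frac{\Delta_iw_i}{\sqrt\rho+\rho\Delta_i/\mu_1}$.
\item[(c)] If it is $1$-efficient or anytime, then $C(\mu)\ge L(\mu)$.
\end{enumerate}
\end{theorem}

The anytime case of (c) is essentially known \cite{WH,WXL}, and is included for
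comparison.

\textbf{Proof Sketch}: Stop when arm $i$ has been pulled many times. Under
symmetry or efficiency, the algorithm would have behaved differently by then if
$\mu_1$ had been different. So it has collected information about $\mu_1$. A
likelihood ratio martingale turns this information into a probability that the
empirical mean of arm $1$ never again comes close to $\mu_i$. $\Box$

\section{Compensation upper bound}

We give three policies, matching Theorem \ref{T:classes}(c), Theorem \ref{T:lb}
and Theorem \ref{T:classes}(b) in turn. Each begins by pulling every arm once,
and stops after slot $T$.

\subsection{The least-pulled candidate policy}

Algorithm \ref{A:base} keeps a set of arms that could still be optimal and
pulls the least observed one. Let $f(t)=\log(t\log^2t)$.

\begin{algorithm}[ht]
\caption{The least-pulled candidate policy.}\label{A:base}
\begin{algorithmic}[1]
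\FOR{each remaining slot $t$}
\STATE Call $j$ a candidate if $N_j(t)\,\kl(\hat\mu_j(t),\hat\mu^*(t))\le f(t)$.
\STATE Pull a candidate with the smallest $N_j(t)$, breaking ties uniformly at
random.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:base}
Algorithm \ref{A:base} is anytime, symmetric and $1$-efficient. On every
instance, $Com(T)\sim L(\mu)\log T$. The upper bound $(L(\mu)+o(1))\log T$ on
$Reg(T)$ and $Com(T)$ also holds for arbitrary reward distributions on $[0,1]$
with means $\mu$.
\end{theorem}

Note that $L(\mu)\le\sum_i1/(2\Delta_i)$ by Pinsker's inequality.

\textbf{Proof Sketch}: An empirically best arm is always a candidate, so it has
at least as many observations as the pulled arm. Apart from $O(1)$ slots in
expectation, both empirical means are therefore accurate, and a pull of arm $i$
costs about $\Delta_i$. $\Box$

\subsection{The plan-following policy}

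Algorithm \ref{A:plan} takes a target instance $\mu$ as input, and numbers the
arms according to it. The true instance may be different. For each $T$, fix a
plan $\mathcal P_T$ of length at most $N+\sqrt{\log T}$, such that the costs of
these plans tend to $V(\mu)$.

\begin{algorithm}[ht]
\caption{The plan-following policy with target $\mu$.}\label{A:plan}
\begin{algorithmic}[1]
\FOR{$i=N,N-1,\dots,2$}
\STATE Continue $\mathcal P_T$ until $\sigma_i$. When it asks for a tape entry,
pull that arm, unless the entry has already been observed.
\STATE Pull arm $i$ another $\lceil w_i\log T\rceil$ times.
\ENDFOR
\STATE Run Algorithm \ref{A:base}, keeping all observations.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:plan}
Algorithm \ref{A:plan} has $O(\log T)$ regret and compensation on every
instance. On its target, $Reg(T)\sim L(\mu)\log T$ and
$Com(T)\sim V(\mu)\log T$. Hence $V(\mu)$ is the minimum of $C(\mu)$ over all
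consistent algorithms.
\end{theorem}

The dependence on a target cannot be removed. By Theorems \ref{T:size} and
\ref{T:classes}(a), no consistent algorithm attains $V$ on all instances.

\textbf{Proof Sketch}: Following the plan costs $o(\log T)$. During the block
of arm $i$, the arms $j<i$ stay where the plan left them, and the arms $j\ge i$
have accurate empirical means. After the blocks, almost no exploration remains.
$\Box$

\subsection{The parking policy}\label{S:park}

The last policy uses explicit stopping times, and it explores an arm early only
if this is nearly free. Fix a target $\mu$ and $\rho\ge2$. For $j<i$, put
\[
m_i=\Big\lceil\frac{w_i}\rho\Big\rceil,\quad v_j=\mu_j(1-\mu_j),\quad
d_{j,i}=\mu_j-\mu_i,\quad x_{j,i}=\frac{v_j}{(24Nd_{j,i})^2},
\]
with $x_{j,i}=\infty$ if $d_{j,i}=0$. Starting from $\tau_{j,N+1}=1$, define
\begin{equation}\label{E:tau}
\tau_{j,i}=\inf\big\{n\ge\max(\tau_{j,i+1},m_i):\
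n(\X_j(n)-\mu_j)\le-d_{j,i}\min(n,x_{j,i})\big\}.
\end{equation}
Until time $x_{j,i}$, this rule tries to park arm $j$ at or below $\mu_i$.
Afterwards it settles for less, which protects the later attempts.

\begin{algorithm}[ht]
\caption{The parking policy with target $\mu$ and parameter $\rho$.}
\label{A:park}
\begin{algorithmic}[1]
\STATE $u\gets\lceil\sqrt{\log T}\rceil$.
\FOR{$i=N,N-1,\dots,2$}
\STATE Pull each arm $j<i$ until it has $\min(\tau_{j,i},u)$ observations.
\STATE Pull arm $i$ until it has $u$ observations.
\STATE If $\hat\mu^*-\hat\mu_i\le u^{-1/4}$, pull arm $i$ another
$\lceil w_i\log T\rceil$ times.
\ENDFOR
\STATE Run Algorithm \ref{A:base}, keeping all observations.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:park}
Algorithm \ref{A:park} is $\rho$-efficient, and it satisfies
$Com(T)\le(L(\nu)+o(1))\log T$ on every instance $\nu$. On its target,
\[
\limsup_{T\to\infty}\frac{Com(T)}{\log T}\le
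1152N^2\Big(N+\frac{L(\mu)}{\sqrt\rho}\Big).
\]
\end{theorem}

\textbf{Proof Sketch}: If the true gap of arm $i$ is much larger than
$\sqrt\rho\Delta_i$, then the $m_i$ forced observations make the test in line 5
unlikely to pass. This gives efficiency. On the target, a weak-type inequality
bounds the probability that $\tau_{j,i}>x_{j,i}$. Up to negligible terms, we
pay for arm $i$ only when this happens for some $j<i$. $\Box$

\begin{corollary}\label{C:trade}
Let $V_\rho(\mu)$ be the infimum of $C(\mu)$ over $\rho$-efficient algorithms.
Then $V_1(\mu)=L(\mu)$ on every instance. There is an absolute constant $c'>0$
such that, for all $\rho\ge1$ and all instances with $\mu_1\in[1/4,3/4]$,
\[
c'\Big(N+\frac{L(\mu)}{\sqrt\rho}\Big)\le V_\rho(\mu)\le
1152N^2\Big(N+\frac{L(\mu)}{\sqrt\rho}\Big).
\]
\end{corollary}

\section{Conclusion}

With a known horizon, the least compensation of a consistent algorithm is given
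by an optimal stopping value, whose worst case is $\Theta(N^3)$ regardless of
the gaps. The Lai--Robbins constant gives the right order for symmetric
algorithms, and the exact answer for algorithms with optimal regret. We have
not determined the exact constant for symmetric algorithms, and the two bounds
in Corollary \ref{C:trade} differ by a factor of order $N^2$.

\appendix
\section*{Supplementary Material}

Each lemma is proved after the argument in which it is first used. We need
three standard facts.

\begin{fact}\label{F:kl}
For $0<p<q<1$, we have $\kl(p,q)=\int_p^q\frac{x-p}{x(1-x)}\,dx$ and
\[
\frac{(q-p)^2}{2q(1-p)}\le\kl(p,q)\le\frac{(q-p)^2}{q(1-q)}.
\]
\end{fact}

\begin{fact}[Maximal Chernoff--Hoeffding bound \cite{Ho}]\label{F:ch}
For i.i.d.\ rewards in $[0,1]$ with mean $\mu_j$, and for $x<\mu_j$,
\[
\Pr[\exists n\ge m:\X_j(n)\le x]\le e^{-m\,\kl(x,\mu_j)}\le e^{-2m(\mu_j-x)^2}.
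\]
The same holds for upper deviations.
\end{fact}

Put $\eta(m)=\max_j\sup_{n\ge m}|\X_j(n)-\E\X_j(n)|$. By Fact \ref{F:ch},
$\E\eta(m)\to0$ as $m\to\infty$.

\begin{fact}[\cite{LR}]\label{F:lr}
For a consistent algorithm, $i\ge2$ and $\eps\in(0,1)$, we have
$\Pr[N_i^T>(1-\eps)w_i\log T]\to1$.
\end{fact}

The usual proof allows the algorithm to depend on $T$, as we recall. Choose
$q\in(\mu_1,1)$ with $(1-\eps)w_i\kl(\mu_i,q)<1-\eps/2$, and let
$n=\lfloor(1-\eps)w_i\log T\rfloor$. When $\mu_i$ is replaced by $q$,
consistency gives the event $\{N_i^T\le n\}$ probability $o(T^{\alpha-1})$ for
every $\alpha>0$. Under $\mu$, the strong law shows that with probability
$1-o(1)$, the likelihood ratio of $\mu_i$ to $q$ is at most $T^{1-\eps/2}$ on
all of the first $n$ prefixes of tape $i$. Hence
$\Pr[N_i^T\le n]\le o(T^{\alpha-\eps/2})+o(1)$.

\section{Proof of Theorem \ref{T:lb}}

Fix $\eps\in(0,1)$ and an integer $m\ge1$, and let $T$ be large. Put
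$n_i=\lfloor(1-\eps)w_i\log T\rfloor$ and $n=\sum_{i\ge2}n_i$. Call a pull of
arm $i\ge2$ in slot $t$ \emph{required} if $1\le N_i(t)\le n_i$. If some
required pulls are missing after slot $T$, append them in a fixed order. By
Fact \ref{F:lr}, the appended pulls have expected payment $o(\log T)$.

Let $s_1<\dots<s_n\le T+n$ be the slots of the required pulls. Split
$\{1,\dots,n\}$ into consecutive blocks $B_N,B_{N-1},\dots,B_2$, in this order,
with $|B_i|=n_i$. On every path,
\[
\sum_{k=1}^n\hat\mu_{a(s_k)}(s_k)=\sum_{i=2}^N\sum_{l=1}^{n_i}\X_i(l),
\]
and the right side has expectation $\sum_in_i\mu_i$. All payments are
nonnegative, so
\begin{equation}\label{E:charge}
Com(T)\ge\sum_{i=2}^N\sum_{k\in B_i}\E[\hat\mu^*(s_k)-\mu_i]-o(\log T).
\end{equation}

Suppose that $k\in B_i$ is not among the first $Nm$ elements of $B_i$. The arms
$j>i$ have only $\sum_{j>i}n_j$ required pulls. Hence at least $Nm$ required
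pulls before $s_k$ belong to arms $2,\dots,i$, and one of these arms has at
least $m$ observations. Therefore $\hat\mu^*(s_k)\ge\mu_i-\eta(m)$, which gives
\[
\hat\mu^*(s_k)-\mu_i\ge(\hat\mu^*(s_k)-\mu_i)^+-\eta(m).
\]
For the remaining indices, of which there are at most $N^2m$, this holds with
$1$ in place of $\eta(m)$.

Choose a deterministic index $k_i\in B_i$ minimizing
$\E(\hat\mu^*(s_k)-\mu_i)^+$. Run the extended algorithm, and mark $\sigma_i$
when it has selected the arm for slot $s_{k_i}$ but has not yet seen the
reward. Since $k_N<\dots<k_2$, this is a plan. Consequently
$\sum_iw_i\E(\hat\mu^*(s_{k_i})-\mu_i)^+\ge V(\mu)$, and \eqref{E:charge} yields
\[
Com(T)\ge(1-\eps)V(\mu)\log T-N-n\,\E\eta(m)-N^2m-o(\log T).
\]
Divide by $\log T$. Let $T\to\infty$, then $m\to\infty$, and then $\eps\to0$.
$\Box$

\section{Proof of Theorem \ref{T:size}}

\begin{lemma}\label{L:inf}
For $i\ge2$, we have
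$\E(\inf_{n\ge1}\X_1(n)-\mu_i)^+\ge\Delta_i^2/(2(1-\mu_i))$.
\end{lemma}

Applying this lemma to each term of \eqref{E:cost} gives the first inequality.
For the second, use the following plan. If the first entry of every tape is
$0$, mark all the $\sigma_i$ at once. Otherwise read $n$ entries of every tape
and then mark them. As $n\to\infty$, the cost tends to
$(1-\prod_j(1-\mu_j))L(\mu)$.

The bound $V(\mu)\le1152N^3$ follows from Theorems \ref{T:lb} and \ref{T:park}
by letting $\rho\to\infty$. Their proofs do not use the present theorem.

It remains to construct a hard instance. Let $K=\lfloor(N-1)/2\rfloor$. We may
assume $K\ge1$. Let $W_1,\dots,W_K$ be independent simple symmetric random
walks. Put $M_0=1$. For $k=1,\dots,K$, put $d_k=1/(32K^3M_{k-1}^2)$ and use
Fact \ref{F:ch} to choose an integer $M_k>M_{k-1}$ with
\begin{equation}\label{E:Mk}
\Pr[\exists j\le K,\ \exists n\ge M_k:\ W_j(n)\le-d_kn]\le d_k/16.
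\end{equation}
Set $\mu_1=\frac12+d_K$ and $\mu_{N+1-k}=\frac12-d_k$ for $k\le K$. Give all
other arms mean $\frac12$. There are at least $K$ of them, so we may take
$W_j(n)=2n(\X_{j+1}(n)-\frac12)$ and $W_j(0)=0$.

Fix a plan. Write $\sigma^k=\sigma_{N+1-k}$, and let $\sigma^0$ be the moment
when the first entry of every tape has been read. Let $\mathcal A_k$ be the
event that, at $\sigma^k$, every walk satisfies $W_j(n)\le-d_kn$, where $n$ is
the number of its steps read so far. Put $y_k=\Pr[\neg\mathcal A_k]/d_k$.
Outside $\mathcal A_k$, the price of arm $N+1-k$ in \eqref{E:cost} is at least
$d_k/2$. Its weight is at least $1/(32d_k^2)$ by Fact \ref{F:kl}. So the plan
costs at least $\sum_ky_k/64$, and it suffices to prove $\sum_ky_k\ge K^3/512$.
We may assume that $y_k\le K^3$ for all $k$.

An \emph{excursion} is a pair $(j,s)$ with $W_j(s)=0$. It is \emph{opened} when
the plan reads step $s+1$ of walk $j$. Let $H_k$ be the expected number of
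excursions with $s<M_k$ that are opened by $\sigma^k$. Then
$K=H_0\le H_1\le\dots\le H_K<\infty$.

\begin{lemma}\label{L:exc}
For $1\le k\le K$, we have $y_k\ge H_{k-1}/16$ and
$H_k-H_{k-1}\ge H_{k-1}^2/(256y_k)$.
\end{lemma}

With $\gamma=H_{k-1}/(256y_k)\le1$, the lemma gives
\[
\frac1{H_{k-1}}-\frac1{H_k}\ge\frac1{H_{k-1}}\cdot\frac{\gamma}{1+\gamma}
\ge\frac1{512y_k}.
\]
Summing over $k$, we get $\sum_k1/y_k\le512/K$. By the Cauchy--Schwarz
inequality, $\sum_ky_k\ge K^3/512$. $\Box$

\subsection{Proof of Lemma \ref{L:inf}}

The sequence $1-\X_1(n)$ is a nonnegative reversed martingale. For
$x\in[\mu_i,\mu_1]$, Doob's maximal inequality gives
\[
\Pr[\inf_n\X_1(n)\ge x]\ge1-\frac{1-\mu_1}{1-x}\ge\frac{\mu_1-x}{1-\mu_i}.
\]
Integrate over $x\in[\mu_i,\mu_1]$. $\Box$

\subsection{Proof of Lemma \ref{L:exc}}

Write $H=H_{k-1}$, $M=M_{k-1}$, $d=d_k$ and $y=y_k$. The event that $(j,s)$ is
an excursion opened by a given stopping time is independent of the steps of
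walk $j$ after time $s$. Indeed, the plan decides whether to read step $s+1$
without seeing these steps.

Let $x$ be a real number with $\sqrt x\ge KM^2$. Call $(j,s)$ \emph{long} if
$W_j$ is positive at times $s+1,\dots,s+\lceil x\rceil$. A walk started at $0$
is positive during its first $n$ steps with probability
$\frac12\binom{2l}{l}4^{-l}$, where $l=\lfloor n/2\rfloor$
\cite[Chapter III]{Fe}. So the probability $\pi$ that an excursion is long
satisfies $1/(4\sqrt x)\le\pi\le1/(2\sqrt x)$.

Let $Y$ count the long excursions with $s<M$ that are opened by $\sigma^{k-1}$.
Then $\E Y=H\pi$. Since $x\ge M$, each walk has at most one long excursion with
$s<M$, opened or not. It has one with probability at most $M\pi$, independently
of the other walks. Bonferroni's inequality and $H\ge K$ now give
\begin{equation}\label{E:Y}
\Pr[Y\ge1]\ge H\pi-\tfrac12(KM\pi)^2\ge\tfrac12H\pi .
\end{equation}
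Suppose that $(j,s)$ is counted by $Y$ and that $\mathcal A_k$ holds. Then the
number $n$ of steps of walk $j$ read at $\sigma^k$ satisfies
\begin{equation}\label{E:return}
W_j(n)\le-dn\qquad\text{and}\qquad n>s+\lceil x\rceil .
\end{equation}

For the first claim, take $x=d^{-2}$. Since $\cosh(2d)\le e^{2d^2}$, the
process $\exp(-2d(W_j(n)+dn))$ is a supermartingale. If $(j,s)$ is long, its
value at time $s+\lceil x\rceil$ is at most $e^{-2}$. So it reaches $1$
afterwards with conditional probability at most $e^{-2}$. By \eqref{E:return},
$\Pr[Y\ge1,\mathcal A_k]\le e^{-2}H\pi$. Together with \eqref{E:Y}, this gives
\[
yd=\Pr[\neg\mathcal A_k]\ge(\tfrac12-e^{-2})H\pi\ge Hd/16.
\]

For the second claim, take $\sqrt x=H/(32yd)$. This is at least $KM^2$, because
$H\ge K$ and $y\le K^3$. By \eqref{E:Y}, $\Pr[Y\ge1]\ge4yd$, and hence
$\Pr[Y\ge1,\mathcal A_k]\ge3yd$. The event in \eqref{E:Mk} has probability at
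most $d/16\le yd$. So with probability at least $2yd$, some walk satisfies
\eqref{E:return} with $n<M_k$.

In that case the last zero $s'$ of this walk before time $n$ lies in $[M,M_k)$.
The excursion $(j,s')$ is opened by $\sigma^k$, and it falls to $-dx$ or below
before returning to zero. The expected number of excursions starting in
$[M,M_k)$ and opened by $\sigma^k$ is at most $H_k-H$. By the gambler's ruin
formula, each falls this far with conditional probability at most $1/(2dx)$.
Thus $2yd\le(H_k-H)/(2dx)$, that is, $H_k-H\ge4yd^2x=H^2/(256y)$. $\Box$

\section{Proof of Theorem \ref{T:classes}}

It is enough to bound $Com_i(T)$ for each $i\ge2$. Fix $i$, and write
$\Delta=\Delta_i$ and $\chi=\Delta^2/(\mu_1(1-\mu_1))$. By Fact \ref{F:kl},
$\chi\ge1/w_i$. Let $\Pr_q$ be the law obtained by changing the mean of arm $1$
to $q$. Let $\G_n$ be generated by the first $n$ entries of tape $1$, all the
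other tapes, and the random seed of the algorithm.

Given an integer $k=k_T\ge2$, let $\tau$ be the number of pulls of arm $1$ made
when arm $i$ receives its $k$-th pull or the game ends, whichever is first.
This is a bounded stopping time for $(\G_n)$, and the event
$B=\{N_i^T\ge k\}$ belongs to $\G_\tau$. Put
\[
I=\inf_{n\ge\tau}\X_1(n),\qquad p=\Pr[I\ge\mu_i+\Delta/2].
\]
Note that $\E(I-\mu_i)^+\ge p\Delta/2$.

\begin{lemma}\label{L:price}
If $k=(\theta+o(1))w_i\log T$ with $0\le\theta<1$, then $\Pr[B]\to1$ and
\[
\liminf\frac{Com_i(T)}{\log T}\ge(1-\theta)w_i\liminf\E(I-\mu_i)^+ .
\]
\end{lemma}

\begin{lemma}\label{L:two}
Let $\kappa\ge1$ satisfy $\kappa\Delta\le1-\mu_1$, and put
$z=1+\kappa\Delta/\mu_1$. Let $q\in(0,1)$ and
$J=\min\{\kl(\mu_1,q),\kl(q,\mu_1)\}$. Then every $F\in\G_\tau$ satisfies
\[
\Pr[F]-\Pr\nolimits_q[F]\le4\kappa p+\sqrt{\frac{512\,zJp}{\kappa\chi}} .
\]
\end{lemma}

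\paragraph{Part (a).} Take $k=\lceil\sqrt{\log T}\rceil$, and let
$F=B\cap\{\tau<k\}$ be the event that arm $i$ reaches $k$ pulls before arm $1$
does. Under $\Pr_{\mu_i}$ these two arms have the same law, so symmetry gives
$\Pr_{\mu_i}[F]\le1/2$. On $B\setminus F$ we have $I\ge\mu_1-\eta(k)$. Hence,
for every fixed $x<\mu_1$,
\begin{equation}\label{E:offF}
\Pr[\neg F,\ I<x]\to0 .
\end{equation}

If $\Delta>1-\mu_1$, Lemma \ref{L:inf} gives $\E(I-\mu_i)^+\ge\Delta/4$.
Otherwise apply Lemma \ref{L:two} with $\kappa=1$ and $q=\mu_i$. Here $z\le2$
and $J\le\chi$, so $\Pr[F]-\frac12\le4p+32\sqrt p$. By \eqref{E:offF},
$p\ge1-\Pr[F]-o(1)$. Thus $\frac12-o(1)\le5p+32\sqrt p$, and $\liminf p$ is at
least a positive absolute constant. In both cases Lemma \ref{L:price} gives the
first bound.

For the second bound, let $R_n$ be the likelihood ratio of $\mu_i$ to $\mu_1$
on the first $n$ entries of tape $1$. Then $\frac1n\log R_n$ is a decreasing
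affine function of $\X_1(n)$. It equals $\kl(\mu_i,\mu_1)$ at $\mu_i$ and
$-\kl(\mu_1,\mu_i)$ at $\mu_1$, so it vanishes at
\[
x=\mu_i+\frac{\Delta\,\kl(\mu_i,\mu_1)}{\kl(\mu_i,\mu_1)+\kl(\mu_1,\mu_i)} .
\]
If $I<x$, then $R_n>1$ for some $n\ge\tau$. The maximal inequality for the
nonnegative martingale $R$ gives
$\Pr[F,I<x]\le\E[R_\tau\mathbf 1_F]=\Pr_{\mu_i}[F]\le\frac12$. With
\eqref{E:offF}, we get $\Pr[I\ge x]\ge\frac12-o(1)$, and Lemma \ref{L:price}
applies again.

Finally, running any consistent algorithm after a uniformly random relabeling
gives a symmetric consistent algorithm. Its compensation is the stated average.

\paragraph{Part (b).} Take $k=\lceil\frac12w_i\log T\rceil$,
$\kappa=\sqrt\rho+\rho\Delta/\mu_1$ and $z=1+\kappa\Delta/\mu_1$. Then
$\kappa^2=\kappa\sqrt\rho+\rho\kappa\Delta/\mu_1\ge\rho z$. If
$16\kappa\Delta>1-\mu_1$, Lemma \ref{L:inf} gives
$\E(I-\mu_i)^+\ge\Delta/(34\kappa)$.

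Otherwise put $q=\mu_1+8\kappa\Delta$. We have $1-q\ge(1-\mu_1)/2$ and
$\mu_1z\le q\le8\mu_1z$, so Fact \ref{F:kl} gives
\[
4\kappa^2\chi/z\le\kl(\mu_1,q)\le128\kappa^2\chi/z .
\]
In particular $\kl(\mu_i,q)\ge\kl(\mu_1,q)\ge4\rho/w_i$. By $\rho$-efficiency,
the expectation of $N_i^T$ under $\Pr_q$ is at most $(w_i/4+o(1))\log T$.
Markov's inequality gives $\Pr_q[B]\le\frac12+o(1)$, while $\Pr[B]\to1$. Lemma
\ref{L:two} now yields
\[
\tfrac12-o(1)\le4\kappa p+256\sqrt{\kappa p}.
\]
So $\liminf\kappa p$ is at least a positive absolute constant. In both cases
Lemma \ref{L:price} gives $\liminf Com_i(T)/\log T\ge c\Delta w_i/\kappa$.

\paragraph{Part (c).} Take $k=\lceil\theta w_i\log T\rceil$ with
$\theta\in(0,1)$. It suffices to show that $\tau\to\infty$ in probability. Then
$\E(I-\mu_i)^+\to\Delta$, and we apply Lemma \ref{L:price} and let
$\theta\to0$.

For an anytime algorithm, $\tau\ge N_1(k)$, and consistency gives
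$N_1(k)/k\to1$ in probability. For a $1$-efficient algorithm, choose
$q\in(\mu_1,1)$ with $1/\kl(\mu_i,q)<\theta w_i$. Under $\Pr_q$, Fact
\ref{F:lr} and the matching bound on the expectation imply that
$N_i^T/\log T\to1/\kl(\mu_i,q)$ in probability. Hence $\Pr_q[B]\to0$. For fixed
$m$, the event $B\cap\{\tau\le m\}$ belongs to $\G_m$, on which the density of
$\Pr$ with respect to $\Pr_q$ is bounded independently of $T$. So
$\Pr[B,\tau\le m]\to0$. Since $\Pr[B]\to1$, the claim follows. $\Box$

\subsection{Proof of Lemma \ref{L:price}}

Fix $\eps\in(0,1-\theta)$ and put $n=\lfloor(1-\eps)w_i\log T\rfloor$. By Fact
\ref{F:lr}, $N_i^T>n$ with probability $1-o(1)$. On this event, for each
$l\in[k,n]$, arm $i$ is pulled when it has $l$ observations. That pull costs at
least $(I-\mu_i)^+-|\X_i(l)-\mu_i|$. Since
$\E|\X_i(l)-\mu_i|\le1/(2\sqrt l)$, we get
$Com_i(T)\ge(n-k)\E(I-\mu_i)^+-o(\log T)$. Let $T\to\infty$ and then
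$\eps\to0$. $\Box$

\subsection{Proof of Lemma \ref{L:two}}

Here let $R_n$ be the likelihood ratio of $\mu_1-\Delta/2$ to $\mu_1$ on the
first $n$ entries of tape $1$. If $\X_1(n)\le\mu_1-\Delta/2$, then $R_n\ge1$.
The maximal inequality, applied after $\tau$, gives
\[
p\ge\E(1-R_\tau)^+=\tfrac12\E|R_\tau-1| .
\]
Let $\zeta$ be the minimum of $\tau$ and the first $n$ with
$|R_n-1|\ge1/(2\kappa)$. Since $|R_n-1|$ is a submartingale,
$\E|R_\zeta-1|\le2p$. It follows that $\Pr[\zeta<\tau]\le4\kappa p$.

The relative increment $R_{n+1}/R_n-1$ is either $-\Delta/(2\mu_1)$ or
$\Delta/(2(1-\mu_1))$. It has mean zero, variance $\chi/4$, and absolute value
at most $z/(2\kappa)$. Before $\zeta$ we have $R_n\in[\frac12,\frac32]$, so
$|R_\zeta-1|\le2z/\kappa$. Therefore
\begin{equation}\label{E:zeta}
\frac\chi{16}\E\zeta\le\frac\chi4\,\E\sum_{n=0}^{\zeta-1}R_n^2
=\E(R_\zeta-1)^2\le\frac{2z}\kappa\cdot2p .
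\end{equation}

Next we bound the total variation distance between $\Pr$ and $\Pr_q$ on
$\G_\zeta$. The bound is a form of the subadditivity of Hellinger distance
(cf.\ \cite{Ja}). Let $Q_n$ be the likelihood ratio of $q$ to $\mu_1$, and put
$\beta=1-\E\sqrt{Q_1}$. Jensen's inequality gives $\beta\le J/2$. Let $\xi$ be
the minimum of $\zeta$ and the first $n$ with $Q_n\ge4$. Then
\[
\E\big(1-\sqrt{Q_\xi}\big)^2=2-2\E\sqrt{Q_\xi}
=2\beta\,\E\sum_{n=0}^{\xi-1}\sqrt{Q_n}\le2J\,\E\zeta .
\]
Also $(1-Q_\zeta)^+\le2|1-\sqrt{Q_\xi}|$. If $\xi=\zeta$, this follows by
factoring $1-Q_\zeta$. Otherwise the right side is at least $2$. So the total
variation distance on $\G_\zeta$ is $\E(1-Q_\zeta)^+\le\sqrt{8J\,\E\zeta}$.

Since $F\cap\{\zeta=\tau\}\in\G_\zeta$, we obtain
$\Pr[F]\le4\kappa p+\Pr_q[F]+\sqrt{8J\,\E\zeta}$. Now use \eqref{E:zeta}.
$\Box$

\section{Proof of Theorem \ref{T:base}}

We prove a statement that allows arbitrary earlier play, since the other two
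policies need it.

\begin{lemma}\label{L:warm}
Suppose that Algorithm \ref{A:base} is used from a possibly random slot
$t_0>N$ onward, and let $U_i=\E(w_i\log T-N_i(t_0))^+$. From $t_0$ onward, the
expected number of pulls of each arm $i\ge2$ is at most $U_i+o(\log T)$, and
the expected payment is at most $\sum_i\Delta_iU_i+o(\log T)$. This holds for
all reward distributions on $[0,1]$ with means $\mu$.
\end{lemma}

Taking $t_0=N+1$ gives $1$-efficiency and the upper bounds. Theorem
\ref{T:classes}(c) gives the matching lower bound. The policy is anytime and
symmetric by construction. $\Box$

\subsection{Proof of Lemma \ref{L:warm}}

Fix $\eps\in(0,\Delta_2/2)$ and let $G=\min\{m\ge1:\eta(m)\le\eps\}$. By Fact
\ref{F:ch}, $\E G<\infty$. Call a slot $t$ \emph{early} if $N_{a(t)}(t)<G$.
There are at most $NG$ early slots.

Call $t$ \emph{bad} if some $n$ satisfies $\X_1(n)\le\mu_1-\eps$ and
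$n\,\kl(\X_1(n),\mu_1-\eps)>f(t)$. For $x\le\mu_1-\eps$ we have
\[
\kl(x,\mu_1)-\kl(x,\mu_1-\eps)
=\int_{\mu_1-\eps}^{\mu_1}\frac{y-x}{y(1-y)}\,dy\ge2\eps^2 .
\]
By Fact \ref{F:ch}, slot $t$ is therefore bad with probability at most
$\sum_{n\ge1}e^{-f(t)-2n\eps^2}\le1/(2\eps^2t\log^2t)$. So the expected number
of early or bad slots is bounded independently of $T$. Each costs at most $1$.

Consider any other slot $t\ge t_0$, and let $\ell$ be an empirically best arm.
It is a candidate, so $N_\ell(t)\ge N_{a(t)}(t)\ge G$. Suppose that $\ell\ne1$.
Then $\hat\mu_1(t)\le\hat\mu^*(t)\le\mu_2+\eps<\mu_1-\eps$, which forces
$N_1(t)<G$. As $t$ is not bad,
\[
N_1(t)\,\kl(\hat\mu_1(t),\hat\mu^*(t))\le
N_1(t)\,\kl(\hat\mu_1(t),\mu_1-\eps)\le f(t).
\]
So arm $1$ is a candidate with fewer pulls than $a(t)$, a contradiction.

Thus $\ell=1$, and a pull of arm $1$ in this slot is free. A pull of arm
$i\ge2$ costs at most $\Delta_i+2\eps$, and it requires
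$N_i(t)\le A_i:=f(T)/\kl(\mu_i+\eps,\mu_1-\eps)$. The number of such pulls is
at most
\[
(A_i+1-N_i(t_0))^+\le(w_i\log T-N_i(t_0))^++(A_i+1-w_i\log T).
\]
Take expectations and divide by $\log T$. Let $T\to\infty$ and then $\eps\to0$.
$\Box$

\section{Proof of Theorem \ref{T:plan}}

The loop takes $O(\log T)$ slots. So Lemma \ref{L:warm} gives $O(\log T)$
regret and compensation on every instance.

Now let the true instance be $\mu$. After the loop, each arm $i\ge2$ has
$(w_i+o(1))\log T$ observations. By Lemma \ref{L:warm}, the last phase adds
$o(\log T)$ to the regret and to the compensation. This proves the claim on the
regret. The pulls requested by the plan also cost $o(\log T)$.

Let $n_0=\lceil w_N\log T\rceil$ be the smallest block length, and consider the
$l$-th pull in the block of arm $i$. Each arm $j<i$ has exactly $\tau_{j,i}$
observations. Each arm $j\ge i$ has mean at most $\mu_i$ and at least
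$\min(l,n_0)$ observations. The payment is therefore at most
\[
\Big(\max_{j<i}\X_j(\tau_{j,i})-\mu_i\Big)^++2\eta(\min(l,n_0)).
\]
Sum over $l$ and $i$, and take expectations. The second terms contribute
$o(\log T)$. The first terms contribute $\log T$ times the cost of
$\mathcal P_T$, plus at most $N$. Hence $Com(T)\le(V(\mu)+o(1))\log T$, and
Theorem \ref{T:lb} gives the reverse inequality. $\Box$

\section{Proof of Theorem \ref{T:park}}

Throughout, $w_i$ and the numbering of the arms refer to the target $\mu$. Note
that $m_N\le\dots\le m_2$. We take $T$ so large that $u\ge m_2$ and the loop
ends before slot $T$.

First let the true instance be any $\nu$, with best arm $*$. For $i\ne*$, write
$w_i(\nu)=1/\kl(\nu_i,\nu_*)$. Lines 3 and 4 use at most $Nu$ pulls in total.
Every pull in line 5 costs at most $u^{-1/4}+2\eta(u)$, because only the
empirical mean of arm $i$ changes during its block. So the loop costs
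$o(\log T)$ in expectation, and Lemma \ref{L:warm} gives
$Com(T)\le(L(\nu)+o(1))\log T$.

Let $i\ge2$ with $i\ne*$, and let $p_i$ be the probability that arm $i$ passes
the test in line 5. At that moment arm $*$ has at least $m_i$ observations,
whether $*<i$ or $*>i$. Passing thus requires
$\inf_{n\ge m_i}\X_*(n)\le\X_i(u)+u^{-1/4}$. The right side tends to $\nu_i$ in
probability. By Fact \ref{F:ch} and the inequality $e^{-x}\le1/(ex)$,
\[
\limsup p_i\le e^{-m_i/w_i(\nu)}\le\frac{w_i(\nu)}{e\,m_i}
\le\frac{\rho\,w_i(\nu)}{e\,w_i}.
\]
By Lemma \ref{L:warm}, and since $\rho\ge2$,
\[
\limsup\frac{\E N_i^T}{\log T}\le w_i(\nu)+w_i\limsup p_i
\le(1+\rho/e)\,w_i(\nu)\le\rho\,w_i(\nu).
\]
Arm $1$ is pulled at most $u$ times in the loop, so it also meets the
requirement when it is sub-optimal. The policy is therefore $\rho$-efficient.

Now let $\nu=\mu$. We use the following estimate.

\begin{lemma}\label{L:park}
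Under $\mu$, the times \eqref{E:tau} are almost surely finite, and for $j<i$,
\[
\pi_{j,i}:=\Pr[\X_j(\tau_{j,i})>\mu_i]\le
\frac{576N\Delta_i}{v_j}\Big(1+\sqrt{\frac{v_jw_i}\rho}\Big).
\]
\end{lemma}

Arm $i$ passes its test if $\eta(u)\le u^{-1/4}/2$ and every $j<i$ satisfies
$\tau_{j,i}\le u$ and $\X_j(\tau_{j,i})\le\mu_i$. By Fact \ref{F:ch}, the first
condition fails with probability at most $2Ne^{-\sqrt u/2}$. Hence
$1-p_i\le\sum_{j<i}\pi_{j,i}+o(1)$. In Lemma \ref{L:warm} we have
$U_i\le(1-p_i)w_i\log T$, so
\begin{equation}\label{E:sum}
\limsup\frac{Com(T)}{\log T}\le\sum_{i=2}^N\sum_{j<i}\Delta_iw_i\pi_{j,i}.
\end{equation}

On $[\mu_i,\mu_1]$ we have $x(1-x)\le v_j+\Delta_i$. The integral in Fact
\ref{F:kl} thus gives $w_i\le2(v_j+\Delta_i)/\Delta_i^2$. If $\Delta_i\ge v_j$,
then $\Delta_iw_i\le4$. Otherwise $w_i\le4v_j/\Delta_i^2$, and we apply Lemma
\ref{L:park}. In both cases,
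\[
\Delta_iw_i\pi_{j,i}\le576N\Big(4+\frac{2\Delta_iw_i}{\sqrt\rho}\Big).
\]
There are at most $N^2/2$ pairs in \eqref{E:sum}, and at most $N$ for each $i$.
Summing gives the claimed bound. $\Box$

\subsection{Proof of Lemma \ref{L:park}}

Fix $j<i$ and drop the index $j$. Put $S_n=n(\X_j(n)-\mu_j)$, $S_0=0$,
$g_l(n)=d_l\min(n,x_l)$ and $\tau=\tau_i$. Each $g_l$ is bounded, and
$\liminf S_n=-\infty$ almost surely. So the stopping times are finite.

If $m_i<n\le\tau$, then $\tau_{l+1}\le n-1<\tau_l$ for some $l\ge i$. Since
$n-1\ge m_i\ge m_l$, the definition of $\tau_l$ gives $S_{n-1}>-g_l(n-1)$. The
steps of $S$ have size at most $1$. Writing $S^-=\max(-S,0)$, we conclude that
\[
\max_{n\le\tau}S_n^-\le1+\max_{n\le m_i}|S_n|+\sum_{l\ge i}g_l(\tau).
\]
By Doob's $L^2$ inequality, the right side has expectation at most
\begin{equation}\label{E:h}
h:=1+2\sqrt{vm_i}+\sum_{l\ge i}\E g_l(\tau)<\infty .
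\end{equation}
Hence every bounded stopping time $\zeta\le\tau$ satisfies
$\E|S_\zeta|=2\E S_\zeta^-\le2h$.

We claim that
\begin{equation}\label{E:weak}
\Pr[\tau>x]\le\frac{6h}{\sqrt{vx}}\qquad\text{for all }x>0.
\end{equation}
Put $n=\lfloor x\rfloor+1$ and $b=\sqrt{vn}$. If $b<1$, the claim is trivial.
Otherwise let $\zeta$ be the minimum of $\tau$, $n$, and the first $s$ with
$|S_s|\ge b$. Then $|S_\zeta|\le2b$, and Wald's identity gives
$v\,\E\zeta=\E S_\zeta^2\le4bh$. Therefore
\[
\Pr[\tau\ge n]\le\Pr[|S_\zeta|\ge b]+\Pr[\zeta=n]
\le\frac{2h}b+\frac{4bh}{vn}=\frac{6h}b,
\]
which proves \eqref{E:weak}.

For $d_l>0$, integrating \eqref{E:weak} over $(0,x_l)$ gives
$\E g_l(\tau)\le12hd_l\sqrt{x_l/v}=h/(2N)$. For $d_l=0$ we have $g_l=0$.
Substitute this in \eqref{E:h}, and use $m_i\le1+w_i/\rho$ and $v\le1/4$, to
obtain
\[
h\le2+4\sqrt{vm_i}\le4+4\sqrt{vw_i/\rho}.
\]
Finally, $\tau\le x_i$ implies $S_\tau\le-d_i\tau$, that is,
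$\X_j(\tau)\le\mu_i$. If $d_i=0$, this always happens. Otherwise
\eqref{E:weak} gives $\pi_{j,i}\le\Pr[\tau>x_i]\le144Nhd_i/v$. Since
$d_i\le\Delta_i$, the lemma follows. $\Box$

\section{Proof of Corollary \ref{C:trade}}

The equality $V_1=L$ follows from Theorems \ref{T:classes}(c) and \ref{T:base}.
The upper bound follows from Theorem \ref{T:park} if $\rho\ge2$, and from
Theorem \ref{T:base} if $\rho<2$.

For the lower bound, Theorems \ref{T:lb} and \ref{T:size} give
$C(\mu)\ge\frac12\sum_i\Delta_i^2w_i$. By Fact \ref{F:kl},
$\Delta_i^2w_i\ge\mu_1(1-\mu_1)\ge3/16$. This yields the first two of the
following inequalities, and Theorem \ref{T:classes}(b) with $\mu_1\ge1/4$
yields the third:
\[
C(\mu)\ge\frac{3(N-1)}{32},\qquad
C(\mu)\ge\sum_{i:\,\Delta_i\ge\rho^{-1/2}}\frac{\Delta_iw_i}{2\sqrt\rho},\qquad
C(\mu)\ge\sum_{i:\,0<\Delta_i<\rho^{-1/2}}\frac{c\,\Delta_iw_i}{5\sqrt\rho}.
\]
Averaging the three completes the proof. $\Box$

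\end{document}
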